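# Stretched-Exponential Consensus Time of Trusted-Node Filtering Against Malicious Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the resilient algorithm R-DOCO, an agent averages the scalar values that lie within the range of its own state and those of its trusted neighbors. The attack model distinguishes malicious nodes, which send one value to all neighbors, from Byzantine nodes, which may send different values. We ask whether this distinction affects the time needed to agree. Consider networks with at most $n$ trusted nodes forming a connected dominating set, at most $E$ edges among them, and at most $k$ further nodes, each normal or malicious, where $1\le k\le n\le E$ and $n$ is large. We prove that the logarithm of the worst-case consensus time is $\min\{(kE)^{1/2},(kn^2)^{1/3}\}$, up to factors polylogarithmic in $n$. With a single untrusted node, the worst delay is therefore $\exp(n^{2/3+o(1)})$ if it is malicious, and $\exp(n^{1/2+o(1)})$ if in addition the trusted nodes form a path. If it is Byzantine, the worst delay is $\exp(n^{1+o(1)})$. The same expression governs the worst-case gap between individual and network regret under small, vanishing, nonsummable step sizes.

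**Keywords:** resilient consensus; trusted nodes; malicious attack; convergence time; controlled random walk

**MSC:** 68M14; 90C25; 60J10

## 1. Introduction

Consensus-based methods for the distributed problem

$$\min_{x\in\Omega}\sum_i f^i(x) \tag{1}$$

alternate local gradient steps with averaging among neighbors. Their error bounds depend on how quickly the averaging removes disagreement. Under attack, the averaging is preceded by a filter, and an adversary can choose which of its values will pass.

One way to tolerate arbitrarily many adversaries is to secure a connected dominating set of trusted nodes. This idea was introduced for consensus in [1,2]. A filter that accepts only values within the range of trusted states was applied to optimization in [3], and to constrained online optimization in the R-DOCO algorithm of Kong, Xu and Pan [4]. A variant for dynamic average consensus was studied in [5]. The analyses multiply the smallest averaging weight along paths of the network, which gives constants exponential in its size. They treat malicious and Byzantine nodes alike, although for filters without trusted nodes the two attacks lead to different graph conditions [6,7].

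Equal-weight averaging on a fixed connected graph halves the disagreement in $O(n^3\ln n)$ rounds, whereas varying the graph can make this time exponential [8,9]. A malicious node fits neither case. It cannot remove a trusted edge, and its one value is accepted only by nodes whose local range contains it. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound was known for this attack.

In this paper, we prove both, and the exponents match up to logarithmic factors. The upper bound holds for every trusted graph and uses a family of obstacle problems as a Lyapunov function. For the lower bound, we view the differences between neighboring states as the law of a random walk, a form of Siegmund duality [10]. The attacker biases this walk at one site per round. Unlike the controller of the biased walks in [11,12], it cannot see the walker. It succeeds by moving the bias, which transports diffusing mass as in the stochastic Stokes drift [13]. We show that this effect can be iterated across scales until a weak bias becomes an almost impassable wall.

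Section 2 gives the model, and Section 3 describes the filter and its transition matrices. Section 4 states and proves the results. Section 5 gives an example showing that the sublinear regret bounds stated in [4] fail; we use no result of that paper. Section 6 concludes.

We write $P_\Omega$ for projection onto $\Omega$, and $C$ for sufficiently large absolute constants. Inequalities between vectors are entrywise.

## 2. Network Model and Problem Formulation

### 2.1. Network Model

The nodes of an undirected graph are trusted ($V_t$), normal ($V_n$), or adversarial ($V_a$). Trusted and normal nodes follow the algorithm and recognize their trusted neighbors. Adversarial nodes know the graph and all states. In each round, a *malicious* node sends one arbitrary number to all its neighbors, while a *Byzantine* node may send a different number to each.

The *backbone* is the subgraph induced by $V_t$. Let $N[i]$ consist of $i$ and its trusted neighbors, and put $\pi_i=|N[i]|$ and $\pi(A)=\sum_{i\in A}\pi_i$.

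**Assumption 1.** *The backbone is connected, and every other node has a trusted neighbor.*

**Assumption 2.** *The backbone has at most $n$ nodes and at most $E$ edges, and $|V_n|+|V_a|\le k$, where $1\le k\le n\le E$. Unless stated otherwise, all adversarial nodes are malicious.*

Normal nodes count toward $k$ because the filter treats them exactly as it treats malicious ones.

### 2.2. Problem Formulation

Each non-adversarial node has a scalar state $x_i(t)$. The disagreement is

$$\Delta(t)=\max_{i\in V_t}x_i(t)-\min_{i\in V_t}x_i(t).$$

**Definition 1.** *The consensus time $T^\star(n,E,k)$ is the least $T$ such that, with zero step size, $\Delta(T)\le\Delta(0)/2$ for every network satisfying Assumptions 1 and 2, every initial state, and every attack.*

For online losses $f_t^i$, the individual and network regrets are defined as in [4]:

$$Reg_T^j=\sum_{t\le T}\sum_i\big(f_t^i(x_j(t))-f_t^i(z^\star)\big),\qquad Reg_T=\sum_{t\le T}\sum_i\big(f_t^i(x_i(t))-f_t^i(z^\star)\big).$$

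Here $i$ ranges over $V_t\cup V_n$, and $z^\star$ is the best fixed decision. The difference $Reg_T^j-Reg_T$ is the cost of disagreement to agent $j$.

## 3. The Filter and Its Transition Matrices

### 3.1. R-DOCO Algorithm

In round $t$, each non-adversarial node $i$ performs two steps.

- **Filter.** It keeps the states of $N[i]$, together with every other received value that lies between their minimum and maximum. Let $\bar x_i(t)$ be the average of the values kept.
- **Update.** With $g_i(t)$ the derivative of $f_t^i$ at $x_i(t)$, it sets

$$x_i(t+1)=P_\Omega[\bar x_i(t)-\alpha(t)g_i(t)]. \tag{2}$$

With zero step size, we take $\Omega=\mathbb R$.

### 3.2. Transition Matrix on Layered Networks

Our lower bounds use *layered* networks without normal nodes. The backbone is divided into layers indexed by integers, and its edges lie within a layer or between consecutive layers. All nodes $i$ of layer $j$ have the same $\pi_i$, with fractions $p_j$ and $r_j$ of $N[i]$ in layers $j-1$ and $j+1$. A layer is *ordinary* if $\pi_i=3$ and $p_j=r_j=1/3$. Each adversary is adjacent to all nodes in the layers $j\in3\mathbb Z$.

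Suppose that the state is a constant $x_j$ on each layer and is strictly increasing in $j$. If $j\in3\mathbb Z$, a broadcast of $x_{j+1}$ is accepted by layer $j$ and by no other layer. When layers $j-1,j,j+1$ are ordinary, this changes $(p_j,r_j)$ to $(1/4,1/2)$ for one round. We call it a *left control at $j$*. Broadcasting $x_{j-1}$ is a *right control*, and gives $(1/2,1/4)$. An adversary is *idle* if it broadcasts a value outside the range of all states.

In all networks below, $r_j+p_{j+1}\le5/6$, with or without controls.

**Lemma 1.** *Fix a schedule of controls, and let the step size be zero. The state remains constant on layers and strictly increasing. The gaps $\delta_j=x_{j+1}-x_j$ satisfy $\delta(t+1)=\delta(t)\Gamma(t)$. Here $\Gamma(t)$ is the transition matrix of a walker $Z$ that moves from $j$ to $j-1$ with probability $r_j$, moves to $j+1$ with probability $p_{j+1}$, and otherwise stays. The walker is killed when it leaves the network. Moreover:*

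1. *The walk is stochastically monotone in its starting point, and a left control makes it stochastically smaller.*
2. *Without controls, it is reversible with respect to $\mu(j)=1/(\text{number of edges between layers }j,j+1)$. The conductance between states $j-1$ and $j$ is $1/\pi(\text{layer }j)$.*

**Proof.** Subtracting the equations $x_j(t+1)=x_j+r_j\delta_j-p_j\delta_{j-1}$ for consecutive layers gives

$$\delta_j(t+1)=p_j\delta_{j-1}+(1-r_j-p_{j+1})\delta_j+r_{j+1}\delta_{j+1}.$$

All coefficients are nonnegative and the middle one is positive. Monotonicity follows from $p_j+r_j\le1$, and a left control raises $r_j$ and lowers $p_j$. Finally, $\mu(j)r_j=\mu(j-1)p_j=1/\pi(\text{layer }j)$. □

Thus $\Delta(t)/\Delta(0)$ is a survival probability, and the attacker's task is to keep the walker away from both ends. In ordinary layers, a left control at $j$ gives mean displacement $-1/6$ from state $j$ and $-1/12$ from state $j-1$. The mean displacement from all other states is zero.

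## 4. Main Results

Put

$$Q=\min\{(kE)^{1/2},\,(kn^2)^{1/3}\},$$

so that $\max\{k,\sqrt n\}\le Q\le n$.

**Theorem 1 (Consensus Time).** *Under Assumptions 1 and 2, for $n\ge C$,*

$$\frac{Q}{(\ln n)^C}\le\ln T^\star(n,E,k)\le CQ\ln n. \tag{3}$$

*The lower bound is attained without normal nodes. When $E=n$, so that $Q=\sqrt{kn}$, it is attained on a path backbone.*

*If Byzantine nodes are allowed, the logarithm of the consensus time lies between $n/C$ and $Cn\ln n$. One Byzantine node on a path backbone attains this lower bound.*

**Theorem 2 (Individual Versus Network Regret).** *Suppose Assumptions 1 and 2 hold, $n\ge C$, and the step size is positive and nonincreasing. Put $A_T=\sum_{t\le T}\alpha(t)$.*

1. *Let $\Omega$ be a compact interval of length $R$ containing the initial states, and let the derivatives of the losses be bounded by $L$ on $\Omega$. Then every non-adversarial node $j$ satisfies*
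$$|Reg_T^j-Reg_T|\le e^{CQ\ln n}L(R+LA_T).$$
2. *There are a network, an initial state, an attack, and time-invariant losses $\frac12(x\pm\frac12)^2$ on $\Omega=[-1,1]$ with the following property. Whenever $\alpha(t)\le1/12$, $\alpha(t)\to0$ and $A_T\to\infty$,*
$$\liminf_{T\to\infty}\ \max_j\frac{Reg_T^j-Reg_T}{A_T}\ge e^{Q/(\ln n)^C}.$$

**Remark 1.** *For $k=n^{1-\varepsilon}$, the upper bound is $\exp(O(n^{1-\varepsilon/3}\ln n))$, compared with the $\exp(O(n\ln n))$ obtained by multiplying weights. It takes $n^{1-o(1)}$ broadcasting nodes to match the delay caused by one Byzantine node.*

### 4.1. Proof of the Upper Bound

We measure how far each level of the state has spread from a fixed node. A broadcast can push back only a bounded number of levels, each by a bounded amount, while averaging advances the others.

We may assume that the backbone has at least two nodes. Fix $o\in V_t$, and put $B=4n$ and $K=B^8$. Vectors in this subsection are indexed by $V_t$. Let $(Ph)_i$ be the average of $h$ over $N[i]$, and let $\mathcal D(h)=\sum(h_i-h_j)^2$, summed over backbone edges.

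Consider positive vectors $u,u'$ and numbers $v_1,\dots,v_k$ with the following property:

**(F)** Each $u_i'$ is at least the average of the numbers $u_j$, $j\in N[i]$, together with some of those $v_a$ that are at least $\min_{N[i]}u$.

At most $B/2$ numbers are averaged, so

$$u_i'\ge\min_{N[i]}u,\qquad u_i'\ge\frac2B\max_{N[i]}u. \tag{4}$$

Using backbone distance, define $w_i=\min_jK^{\operatorname{dist}(i,j)}u_j$, and define $w'$ from $u'$ in the same way. Then $w\le u$, $\min w=\min u$, and $w_i\le Kw_j$ for adjacent nodes. For $j\ne i$, bound $u'_j$ by applying (4) to a neighbor of $j$ that is closer to $i$. This gives

$$w_i'\ge\min\{u_i',\,2Kw_i/B\}\ge\min_{N[i]}w. \tag{5}$$

For a *level* $\theta>0$, define

$$\Phi_\theta(w)=\max\{2h_o-\mathcal D(h):\ h\le w/\theta\}.$$

The maximum exists by connectivity, and is nonnegative because $h=0$ is feasible. Call $\theta$ *hit* if one of $v_1,\dots,v_k,w_o$ lies in $[\theta K^{-3},\theta K^3]$. Put $U_\theta=\{i:\theta/K\le w_i\le n\theta\}$.

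**Lemma 2.** *Suppose (F) holds and $\min w\le\theta$.*

1. *We have $\Phi_\theta(w)\le2n$. The increment $\Phi_\theta(w')-\Phi_\theta(w)$ is at least $-2$, and is at least $-2K^{-2}$ if $\theta$ is not hit.*
2. *Let $\tilde\theta=\theta/B^4$. If $\min w\le\tilde\theta$, $w_o>\theta$, and neither level is hit, then some $\vartheta\in\{\theta,\tilde\theta\}$ satisfies*
$$\Phi_\vartheta(w')-\Phi_\vartheta(w)\ge\frac1{16\pi(U_\vartheta)}-2K^{-2}.$$

**Proof.** Let $h$ be a maximizer at level $\theta$, and put

$$\nu_i=\mathbf 1_{\{i=o\}}+\sum_{j\in N[i]}(h_j-h_i).$$

Optimality gives $\nu\ge0$, with $\nu_i=0$ unless $h_i=w_i/\theta$. Also $\sum_i\nu_i=1$, and for every $A\subseteq V_t$,

$$\sum_{i\in A}\ \sum_{j\in N[i]\setminus A}(h_i-h_j)=\mathbf 1_{\{o\in A\}}-\nu(A). \tag{6}$$

Applied to superlevel sets, (6) shows that $|h_i-h_j|\le1$ on edges and that $h$ is largest at $o$. Applied to the set where $h$ is smallest, it shows that this set contains a node with $\nu_i>0$, so $h>0$. Since $\min h\le1$, we obtain $h\le n$ and $\Phi_\theta(w)\le2n$.

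By (5), $h-1$ is feasible for $w'$, so the increment is at least $-2$. If $\theta$ is not hit and $w_o<\theta K^{-3}$, then $\Phi_\theta(w)\le2K^{-3}$, which proves the first claim in that case.

Now suppose that $\theta$ is not hit and $w_o>\theta K^3$. Then $\nu_o=0$. Call $i$ *good* if $w_i\ge B\theta/K$. Put $\zeta_i=\nu_i/\pi_i$ at good nodes and $\zeta_i=0$ elsewhere. We check that $h+\zeta-K^{-2}$ is feasible for $w'$.

- At $o$, (5) gives $w_o'/\theta\ge K^2\ge h_o$.
- If $w_i<\theta K^{-2}$, the proposed entry is negative.
- At any other node, each $v_a$ used in (F) is at least $w_i/K\ge\theta K^{-3}$. It therefore exceeds $\theta K^3\ge\theta(Ph)_i$. Hence $u_i'/\theta\ge(Ph)_i=h_i+\nu_i/\pi_i$. Moreover, $2Kw_i/(B\theta)$ is at least $2h_i$, and at a good node it is also at least $2$. It is thus at least $h_i+\zeta_i$, and (5) applies.

Since $\zeta\ge0$, we have $\mathcal D(\zeta)\le\sum\pi_i\zeta_i^2$. Good nodes with $\nu_i>0$ lie in $U_\theta$. Expanding the objective and using Cauchy–Schwarz gives

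$$\Phi_\theta(w')-\Phi_\theta(w)+2K^{-2}\ge2\sum_i\nu_i\zeta_i-\mathcal D(\zeta)\ge\sum_{i\text{ good}}\frac{\nu_i^2}{\pi_i}\ge\frac{\nu(\text{good})^2}{\pi(U_\theta)}, \tag{7}$$

where the last expression is read as zero if $U_\theta$ is empty. This completes the first claim.

For the second claim, use tildes for objects at level $\tilde\theta$. We have $\tilde h\ge h$. Otherwise, $\tilde\nu$ vanishes on the set $A$ where $h-\tilde h$ attains its positive maximum, so $A\ne V_t$. Subtracting the two versions of (6) then equates a positive number with $-\nu(A)$.

Let $i$ be a node that is not good at $\theta$; in particular, $i\ne o$.

- If $i$ is not good at $\tilde\theta$ either, then $w_i<\theta/(KB^3)$. Thus $h<B^{-3}$ on $N[i]$, and $\nu_i\le nB^{-3}$.
- If $i$ is good at $\tilde\theta$, then $\tilde h_i<B^5/K=B^{-3}$. Together with $\tilde h\ge h$, this gives $\tilde\nu_i\ge\nu_i-nB^{-3}$.

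The good masses at the two levels therefore sum to at least $1-n^2B^{-3}\ge1/2$. One of them is at least $1/4$, and (7) finishes the proof. □

Let $q$ be an even integer in $[500Q,500Q+2]$. Put $\eta=K^{-q}$ and $T_0=5qn$.

**Lemma 3.** *Suppose that $|x_i(t+1)-\bar x_i(t)|\le\sigma$ for all $i\in V_t$ and $0\le t<T_0$. If $T_0\sigma\le\eta\Delta(0)$, then $\Delta(T_0)\le(1-\eta)\Delta(0)$.*

**Proof.** The case $\Delta(0)=0$ is immediate. Otherwise, normalize the initial range to $[0,1]$, and consider the two sequences

$$u^+(t)=x(t)+\eta+t\sigma,\qquad u^-(t)=1-x(t)+\eta+t\sigma.$$

Both satisfy (F) in each round, with the broadcasts transformed in the same way. Their minima are nondecreasing and at least $\eta$. If either minimum is at least $4\eta$ at time $T_0$, the conclusion follows from $T_0\sigma\le\eta$. Suppose instead that both remain below $4\eta$.

Use the $q$ levels $\theta_b=B^{-4b}$, $q\le b<2q$, all of which exceed $4\eta$. Let $\Psi(t)$ be the sum of $\Phi_{\theta_b}$ over these levels and both sequences. By Lemma 2, $0\le\Psi(t)\le4qn$.

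Fix a round $t\ge q$. Each number hits at most 13 levels, so each sequence has at most $26k$ hit levels. The negative terms in Lemma 2 thus total at most $104k+4qK^{-2}\le104k+1$.

One of the sequences has $u_o(t-q)\ge1/2$. By (4), its entries at time $t$ are at least $B^{-q}$ within distance $q$ of $o$. At greater distances, $K^{\operatorname{dist}(o,j)}u_j\ge K^q\eta=1$. Hence $w_o(t)\ge B^{-q}$, which exceeds every level.

For this sequence, group the levels into $q/2$ consecutive pairs. At least $q/4$ pairs contain no hit level, and each supplies a level as in the second part of Lemma 2.

A node belongs to at most three of the sets $U_{\theta_b}$. It belongs to at most seven of their closed neighborhoods, because $w$ changes by at most a factor $K$ along an edge. Since $\pi(V_t)\le3E$ and $\pi(U)\le|N[U]|^2$,

$$\sum_b\pi(U_{\theta_b})\le9E,\qquad\sum_b\sqrt{\pi(U_{\theta_b})}\le7n.$$

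By convexity, the positive terms total at least

$$\frac1{16}\max\left\{\frac{(q/4)^2}{9E},\ \frac{(q/4)^3}{49n^2}\right\}\ge106k.$$

Thus $\Psi$ increases by at least one in each of $T_0-q>4qn$ rounds, a contradiction. □

### 4.2. Proof of the Lower Bound

We first study one malicious node on the infinite path, using only left controls and idle rounds. Schedules may be random, but are independent of the walker. The walk is then a supermartingale with steps of size at most one.

A *$\kappa$-barrier* on $[0,T]$ is a smooth function $f(x,t)$ on $\mathbb R\times[0,T]$, bounded together with each of its derivatives, such that $f_x>0$ and

$$f_t+\tfrac13f_{xx}\le\beta f_x\,\mathbf 1_{\{z(t)\le x\le z(t)+\lambda\}} \tag{8}$$

for some continuous $z$ and some $\beta,\lambda>0$ with $\beta\lambda<\kappa$.

Call $\kappa$ *attainable* if, for every $\kappa$-barrier, every $\varepsilon>0$ and all large $N$, some schedule of at most $TN^2$ rounds satisfies

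$$\mathbb E_jf(Z_{\rm end}/N,T)\le f(j/N,0)+\varepsilon\qquad\text{for all }j\in\mathbb Z.$$

Informally, the attacker can then imitate a drift of total strength $\kappa$. The next lemma shows that a rapidly moving drift imitates a stronger one.

**Lemma 4.** *Every $\kappa>0$ is attainable.*

**Proof.** We first attain $\kappa=1/8$. Group the rounds into pairs, each representing time $2/N^2$. Stay idle in the first round of a pair. In the second, apply a left control at a uniformly random multiple of three in $[Nz(t)-3,N(z(t)+\lambda)+3]$.

The idle round makes the walker uniform modulo three. From any point of the window in (8), the mean displacement over the pair is therefore

$$-\frac13\Big(\frac16+\frac1{12}\Big)\frac{3+o(1)}{N\lambda}=-\frac{1+o(1)}{4N\lambda}.$$

Elsewhere it is nonpositive. The second moment is always $4/3+O(1/N)$. Since $\beta<1/(8\lambda)$, Taylor expansion and (8) bound the expected increase of $f$ per pair by $o(N^{-2})$, uniformly. Summing proves the claim.

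It remains to show that

$$\kappa\text{ attainable and }3\kappa'<e^{3\kappa}-1\quad\Longrightarrow\quad\kappa'\text{ attainable}. \tag{9}$$

Indeed, (9) prevents the attainable values from having a finite supremum.

Choose $\kappa_1<\kappa$ with $3\kappa'<e^{3\kappa_1}-1$. There are $a>3$, $\omega>0$, and a smooth probability density $\psi$, vanishing on $(-\infty,0]$, such that

$$\psi'+a\psi\le\frac{3\kappa_1}{\omega}\Big(\psi+\frac1{\kappa'}\Big)\mathbf 1_{[0,\omega]}. \tag{10}$$

To construct it, let $y$ increase smoothly from $0$ on $(-\infty,0]$ to a constant $y_\infty>3$ on $[\omega,\infty)$, with $(\ln(1+\kappa'y))'\le3\kappa_1/\omega$. Our choice of $\kappa_1$ permits this, with $y_\infty$ independent of $\omega$. The function $e^{-a\xi}y(\xi)$ satisfies (10), and its integral is at least $y_\infty e^{-a\omega}/a$. This exceeds one for $a$ close to $3$ and $\omega$ small. Normalizing it preserves (10). Let $J$ be the distribution function of $\psi$.

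Let $f$ be a $\kappa'$-barrier, and choose $\Lambda>\lambda$ with $\beta\Lambda<\kappa'$. Divide $[0,T]$ into intervals of small length $s$. Consider one of them, shifted to $[0,s]$. All estimates below are uniform over these intervals.

Let $I$ be the interval of length $\Lambda$ concentric with the window at time $0$. Take a translate $\chi$ of a fixed smooth cutoff, with values in $[0,1]$, supported in the interior of $I$ and equal to one near that window. Put $\varphi=\beta\chi f_x(\cdot,0)$. For small $s$, (8) gives $f_t+f_{xx}/3\le\varphi+O(s)$ on $[0,s]$. Define

$$c=\Lambda/s,\qquad\xi=c(x-\max I+ct),\qquad F=f+\varphi(x)\big(sJ(\xi)-t\big)-C_1st,$$

where $C_1$ is a constant to be chosen. Differentiation gives

$$F_x=f_x+\Lambda\varphi\psi+\varphi'(sJ-t),$$

$$F_t+\tfrac13F_{xx}\le\frac{\Lambda c}3\varphi(\psi'+a\psi)+\frac{\Lambda\psi}3\big(2\varphi'-(a-3)c\varphi\big)+O(s)-C_1s.$$

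Since $\varphi\ge0$ has bounded second derivative, $|\varphi'|=O(\sqrt\varphi)$. The middle term is therefore at most $O(1/c)=O(s)$. Choose $C_1$ to absorb both error terms.

On the support of $\varphi$, the function $f_x$ is bounded away from zero. As $\beta\Lambda<\kappa'$, for small $s$ we have $F_x>0$ and $F_x\ge\Lambda\varphi(\psi+1/\kappa')$ everywhere. By (10),

$$F_t+\tfrac13F_{xx}\le\frac{c\kappa_1}{\omega}F_x\,\mathbf 1_{\{0\le\xi\le\omega\}}.$$

This window has length $\omega/c$, so $F$ is a $\kappa$-barrier.

At $t=0$, we have $J(\xi)=0$ on $I$, so $F(\cdot,0)=f(\cdot,0)$. At $t=s$, we have $J(\xi)=1-o(1)$ on the support of $\varphi$, so $F(\cdot,s)\ge f(\cdot,s)-o(s)$. Concatenate independent schedules for the $T/s$ barriers. Taking $s$ small and then $N$ large proves (9). □

For a positive multiple $\ell$ of three, an *$(\ell,\varepsilon)$-push* is a deterministic schedule of at most $\ell^2$ rounds that takes a walker from $0$ into $(-\infty,-\ell]$ with probability at least $1-\varepsilon$. By monotonicity, its translate by $z\in3\mathbb Z$ takes any walker in $(-\infty,z]$ into $(-\infty,z-\ell]$ with at least this probability.

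**Lemma 5.** *For every $0<\varepsilon\le1/2$, there is an $(\ell,\varepsilon)$-push with $\ell\le C\ln^3(1/\varepsilon)$.*

**Proof.** Let $G(x)=2/(1+e^{a(1-x)})$, with $a$ so large that $G(0)\le\varepsilon/4$. Since $|G''|\le aG'$ and $G'$ vanishes at infinity,

$$f(x,t)=G(x+2t)+\varepsilon(1-t)/4$$

is a $\kappa$-barrier on $[0,1]$ for some $\kappa$. We have $f(0,0)\le\varepsilon/2$ and $f(x,1)\ge\mathbf 1_{\{x\ge-1\}}$. Lemma 4, followed by fixing the random schedule, gives an $(N,\varepsilon)$-push for some $N$. Let $\ell(\varepsilon)$ be the least possible length.

Now take an $(\ell,\varepsilon)$-push and a large even integer $b$ with $4b^2\varepsilon\le1$. Apply its translates at $b^2\ell,(b^2-1)\ell,\dots,(1-b^2)\ell$. This pass takes a walker in $(-\infty,b^2\ell]$ into $(-\infty,-b^2\ell]$ with probability at least $1/2$. Perform $b$ passes, using at most $2b^3\ell^2\le(b^2\ell/2)^2$ rounds.

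By the maximal Azuma inequality, the walker rises by $b^2\ell/2$ after any given time with probability at most $e^{-b/16}$. Exclude this event at the start and after each pass. Then every pass begins in $(-\infty,b^2\ell]$, and one successful pass leaves the walker at or below $-b^2\ell/2$ at the end. The total failure probability is at most $2^{-b}+(b+1)e^{-b/16}\le e^{-b/20}$. Thus

$$\ell(e^{-b/20})\le\tfrac12b^2\,\ell\big(1/(4b^2)\big).$$

For small $\varepsilon$, let $b$ be the least even integer above $20\ln(1/\varepsilon)$. Then $1/(4b^2)\ge2\varepsilon$ and $\frac12b^2\ln^3(4b^2)\le\ln^3(1/\varepsilon)$. The bound follows by induction on $\lceil\log_2(1/\varepsilon)\rceil$, with the first paragraph supplying the initial cases. □

From now on, $n$ is large, $\tau=\lceil\ln^7n\rceil$, and $W=3\tau^2$. Fix a push with error $n^{-10}$ and duration at most $\tau$. Discard its controls that a walker starting at $0$ cannot encounter. By monotonicity, it can be used at $z\in3\mathbb Z$ in any layered network whose layers within distance $\tau+2$ of $z$ are ordinary. A *sweep from $z$ to $z'$* consists of pushes at $z,z-3,\dots,z'+3$.

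We now build a periodic backbone, symmetric about layer $0$. Let $d\le m\le n$ be powers of two, with $m\ge2$. The center of each *cell* is a *dense layer* of $m$ nodes forming $m/d$ cliques of size $d$. Going outward on either side, the cell contains:

1. $5W$ ordinary layers of $m$ nodes, which form $m$ disjoint paths attached to the $m$ nodes of the dense layer;
2. a binary tree merging these paths, with layers of sizes $m/2,m/4,\dots,1$;
3. between $m+5W$ and $m+5W+3$ ordinary single-node layers.

Choose the last length so that the cell boundaries $a_y$, $y\in\mathbb Z$, are multiples of three, with $a_0=0$. A cell has $O(m\tau^2)$ nodes and $O(md\tau^2)$ edges. The next lemma says that the walker crosses a cell slowly by itself, but can be carried across it quickly.

**Lemma 6.** *Put $A=m^2d$ and $S=600m\tau^7$. For $y\ge0$, the following hold.*

1. *If right controls are used only at negative layers, a walker in $(-\infty,a_y]$ reaches $a_{y+1}$ within $t$ rounds with probability at most $t/A$.*
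2. *One malicious node has a schedule of at most $S$ rounds, called service $y+1$, that takes a walker in $(-\infty,a_{y+1}]$ into $(-\infty,a_y]$ with probability at least $0.99$. This remains true if other nodes apply controls more than one cell away.*

**Proof.** For the first claim, dominate the walker by the uncontrolled walk reflected at $a_y$ and started uniformly on $a_y,\dots,a_y+m-1$. Since $\mu=1$ on these states, the law of this walk is at most $\mu/m$ at all times. By Lemma 1, it crosses the next dense layer from left to right in a given round with probability at most $1/(m\cdot m(d+2))$.

For the second claim, call the two trees and the dense layer *obstacles*. Fix one. Let $z_-<z_+$ be the nearest multiples of three at distance at least $\tau+3$ on either side of it, so that $z_+-z_-\le3\tau$. By the resistance formula for hitting probabilities [14], an uncontrolled walker at $z_+$ reaches $z_-$ before $z_++1$ with probability

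$$\frac{\pi(\text{layer }z_++1)}{\sum_{z_-<j\le z_++1}\pi(\text{layer }j)}\ge\frac1{4m\tau}.$$

In this interval, the walker moves with probability at least $1/3$ per round. Its mean displacement is zero or points away from a fixed point: the dense layer in one case, and the wide end of the interval in the case of a tree. Its squared distance from that point therefore gains at least $1/3$ per round in expectation.

The expected exit time is thus $O(\tau^2)$ from every start, and the exit time exceeds $\tau^3$ with probability at most $e^{-\tau/C}$. Consequently, there is a $t_1\le\tau^3$ such that staying idle for $t_1$ rounds takes $(-\infty,z_+]$ into $(-\infty,z_-]$ with probability at least $1/(5m\tau^4)$.

A *trial* consists of a sweep from $z_++W$ to $z_+$, then $t_1$ idle rounds, then a sweep from $z_-$ to $z_--W$. It lasts at most $3\tau^3$ rounds. An *accident* occurs if a push fails, or if the walker crosses $[z_+,z_++W]$ or $[z_--W,z_-]$ from left to right during the trial. Both intervals are ordinary. By Azuma's inequality, an accident has probability at most

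$$2\tau^2n^{-10}+6\tau^3e^{-W^2/(6\tau^3)}\le n^{-9}.$$

Without accidents, a trial preserves each of the conditions $Z\le z_++W$ and $Z\le z_--W$. Starting from the first condition, it achieves the second with probability at least $1/(6m\tau^4)$. Hence $60m\tau^4$ trials carry the walker past the obstacle, except with probability $e^{-10}+o(1)$.

Do this for the three obstacles from right to left, and use sweeps on the ordinary stretches before, between and after them. The duration is at most $S$, and the failure probability is below $0.01$. By monotonicity, each estimate involves only layers within $\tau+2$ of this cell, which proves the last assertion. □

**Lemma 7.** *Suppose that a symmetric periodic backbone satisfies both conclusions of Lemma 6 with some parameters $A,S$. Let $g=\lfloor A/(400S)\rfloor\ge4$ and $M=(k+1)g$. Then $k$ malicious nodes have a periodic schedule with the following property. With probability at least $3/4$, a walker placed at $0$ at the start of a period stays within distance $a_M$ of $0$ for $\lfloor2^M/600\rfloor$ periods.*

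**Proof.** In the first half of a period, malicious node $i\in\{1,\dots,k\}$ performs services

$$(i+1)g,\ (i+1)g-1,\ \dots,\ (i-1)g+1.$$

The nodes work in step, $g$ cells apart. In the second half, they perform the mirror image of this schedule on the negative layers. A period lasts at most $4gS\le A/100$ rounds.

At the start of a period, let $Y$ be the least $y\ge1$ with $Z\le a_y$, and let $Y'$ be its value one period later. Given $Y=y$, the strong Markov property shows that the walker reaches $a_{y+j}$ during the period with probability at most $100^{-j}$.

If $4\le y\le M-1$, some node performs services $y+1,y,y-1,y-2$ consecutively. Except with probability $0.06$, the walker has not reached $a_{y+1}$ before they begin, all four succeed, and the walker then stays below $a_{y-2}$ for the rest of the period. Thus

$$\mathbb E[2^{Y'-y}\mid Y=y]\le\frac14+2(0.06)+\sum_{j\ge1}2^{j+1}100^{-j}<\frac12.$$

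For $y\le3$, the tail bound alone gives $\mathbb E[2^{Y'}\mid Y=y]\le17$.

Stop the walker when it reaches $a_{M-1}$ or the mirror image of this state. By induction, $\mathbb E[2^Y;\text{ not stopped}]\le34$ at the start of every period. The probability of being stopped at $a_{M-1}$ in a given period is therefore at most $34\cdot2^{1-M}$. The same estimate applies on the negative side. A union bound over the periods completes the proof. □

### 4.3. Proofs of the Theorems

**Proof of Theorem 1.** Lemma 3 with $\sigma=0$ gives $T^\star\le T_0\lceil1/\eta\rceil$, which is the upper bound in (3).

For the lower bound, replace $k$ by $\min\{k,\lfloor n/\tau^{16}\rfloor\}$. This lowers $Q$ by a factor of at most $2\tau^8$. With the new value of $k$, put

$$d_*=\min\{E/n,(n/k)^{1/3}\},\qquad m_*=\sqrt{n/(kd_*)},$$

and round both down to powers of two $d,m$. Then $d\le m$ and

$$km^2d\le n,\qquad km^2d^2\le E,\qquad kmd\ge Q/4,\qquad md\ge\tau^8/4.$$

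In Lemma 7 we have $g=\Theta(md/\tau^7)$, so $g\ge4$ for large $n$. Keep the layers between $-a_{M+1}$ and $a_{M+1}$. This backbone has $O(km^2d/\tau^5)$ nodes and $O(km^2d^2/\tau^5)$ edges, so it satisfies Assumption 2.

Choose a strictly increasing initial state with $\delta_0(0)>2\Delta(0)/3$. By Lemmas 1 and 7, $\Delta$ remains above $\Delta(0)/2$ for $\lfloor2^M/600\rfloor$ periods. Since $M\ge Q/(C\tau^7)$, the lower bound follows.

For a path, make the same reduction of $k$, and take $a_y=ym$ with $m=3\lfloor\sqrt{n/k}/3\rfloor$. A single sweep is a service, so $S=m\tau$. For the uncontrolled walk reflected at $a_y$, the process $(Z_t-a_y)^2-t$ is a supermartingale, so we may take $A=m^2$. Lemma 7 applies with $M\ge\sqrt{kn}/(C\tau)$ on a path with $O(km^2/\tau)\le n$ nodes.

Finally, consider a Byzantine node and a path centered at layer $0$. In every round, let it apply a left control at every positive multiple of three and a right control at every negative one, away from the ends. The resulting walk is time-homogeneous and reversible, and its reversible measure halves at every third layer going outward. A walker started at $0$ occupies an end state at any given time with probability $O(2^{-n/6})$. It therefore survives for $\Omega(2^{n/6})$ rounds with probability at least $3/4$.

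Conversely, against any adversaries, the new state of a trusted node $i$ is a convex combination of the states in $N[i]$, each with weight at least $1/(2n)$. Thus $\Delta(n)\le(1-(2n)^{-n})\Delta(0)$, which gives the remaining upper bound. □

**Proof of Theorem 2.** Since $\bar x_i(t)\in\Omega$, (2) gives $|x_i(t+1)-\bar x_i(t)|\le L\alpha(t)$. We claim that

$$\Delta(t+T_0)\le(1-\eta)\Delta(t)+3T_0L\alpha(t).$$

If $T_0L\alpha(t)\le\eta\Delta(t)$, this follows from Lemma 3. Otherwise, it follows from $\Delta(t+T_0)\le\Delta(t)+2T_0L\alpha(t)$. Summing gives

$$\sum_{t\le T}\Delta(t)\le\frac{T_0}{\eta}(R+3LA_T).$$

Let $\rho_i(t)$ be the distance from the state of a normal node $i$ to the interval spanned by the trusted states. This node has a trusted neighbor, so

$$\rho_i(t+1)\le\Big(1-\frac1{2n}\Big)\rho_i(t)+\Delta(t)+2L\alpha(t).$$

Sum this inequality as well. With $\rho_i=0$ for trusted nodes,

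$$|Reg_T^j-Reg_T|\le L\sum_{t\le T}\sum_i\big(\Delta(t)+\rho_i(t)+\rho_j(t)\big),$$

and the first claim follows.

For the second claim, use the network and schedule from the general lower bound, with a strictly increasing initial state in $\Omega$. Let $f_t^i(x)=\frac12(x-c_i)^2$, where $c_i=-1/2$ on layers $j\le0$ and $c_i=1/2$ on the others. The filter gives a node's own layer weight at least $1/4$. Thus (2) is a convex combination of points of $\Omega$, and the projection is inactive.

Let $\mathbf e_0$ be the unit vector at gap $0$. The diagonal entries of $\Gamma(t)$ are at least $1/6$, so

$$\delta(t+1)=\delta(t)\big(\Gamma(t)-\alpha(t)I\big)+\alpha(t)\mathbf e_0\ge(1-6\alpha(t))\,\delta(t)\Gamma(t)+\alpha(t)\mathbf e_0.$$

In particular, the gaps stay positive and the attack remains valid.

Put $H=\lfloor2^M/600\rfloor$. By Lemma 7 and $\alpha(t)\to0$, at least half of the mass added at the start of any sufficiently late period survives for $H$ periods. Since $\alpha$ is nonincreasing,

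$$\sum_{t\le T}\Delta(t)\ge\frac H2A_T-O(1),$$

where the last term does not depend on $T$. With $n'=|V_t|$, expanding the quadratic losses gives

$$\frac1{n'}\sum_j(Reg_T^j-Reg_T)=\frac1{n'}\sum_{t\le T}\sum_{i<j}(c_i-c_j)\big(x_i(t)-x_j(t)\big)\ge\frac1n\sum_{t\le T}\Delta(t).$$

The inequality holds because every summand is nonnegative, and a pair of nodes from the two end layers contributes $\Delta(t)$. The lower limit in the theorem is thus at least $H/(2n)$, as required. □

## 5. An Example

The constants in Section 4 are too large for a useful simulation. We instead give an exact example explaining why Theorem 2 concerns the difference of the two regrets.

Take two adjacent trusted nodes with losses $\frac12(x-\frac12)^2$ and $\frac12(x+\frac12)^2$ on $[-1,1]$. Join one malicious node to both, and let it rebroadcast $x_1(t)$. Both filters output $y(t)=(2x_1(t)+x_2(t))/3$. Once $\alpha(t)\le1/3$, the projection is inactive and

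$$y(t+1)-\tfrac16=(1-\alpha(t))\big(y(t)-\tfrac16\big).$$

For every vanishing nonsummable step size, both states converge to $1/6$, while the optimum is $0$. Hence $Reg_T^j/T$ and $Reg_T/T$ tend to $1/36$, which contradicts Theorems 1 and 2 of [4] as stated. Such bias is consistent with known impossibility results [7,15], and a similar three-node example for server-based aggregation appears in [16].

## 6. Conclusions

For scalar states and at most $n$ untrusted nodes, we determined the logarithm of the worst-case consensus time of the trusted-node filter up to polylogarithmic factors. One malicious node is enough to make this time superpolynomial, even on a path. However, when $k\le n^{1-\varepsilon}$, restricting every untrusted node to one value per round rules out exponential delay on every backbone. The attack relies on exact knowledge of the states. It remains open how much delay is possible with noisy observations, whether the logarithmic factors can be removed, and what the corresponding exponent is for vector states.

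## References

1. Abbas, W.; Vorobeychik, Y.; Koutsoukos, X. Resilient consensus protocol in the presence of trusted nodes. In *Proceedings of the 7th International Symposium on Resilient Control Systems*, 2014; pp. 1–7.
2. Abbas, W.; Laszka, A.; Koutsoukos, X. Improving network connectivity and robustness using trusted nodes with application to resilient consensus. *IEEE Trans. Control Netw. Syst.* **2018**, *5*, 2036–2048.
3. Zhao, C.; He, J.; Wang, Q.G. Resilient distributed optimization algorithm against adversarial attacks. *IEEE Trans. Autom. Control* **2020**, *65*, 4308–4315.
4. Kong, Z.; Xu, H.; Pan, C. R-DOCO: Resilient distributed online convex optimization against adversarial attacks. *Mathematics* **2024**, *12*, 3439.
5. Bhattacharyya, S.; Kalaimani, R.K. Resilient dynamic average consensus based on trusted agents. *arXiv* **2023**, arXiv:2303.08171.
6. LeBlanc, H.J.; Zhang, H.; Koutsoukos, X.; Sundaram, S. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.* **2013**, *31*, 766–781.
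7. Sundaram, S.; Gharesifard, B. Distributed optimization under adversarial nodes. *IEEE Trans. Autom. Control* **2019**, *64*, 1063–1076.
8. Olshevsky, A.; Tsitsiklis, J.N. Degree fluctuations and the convergence time of consensus algorithms. *arXiv* **2011**, arXiv:1104.0454.
9. Avin, C.; Koucký, M.; Lotker, Z. How to explore a fast-changing world. In *Proceedings of the 35th International Colloquium on Automata, Languages and Programming*, 2008.
10. Siegmund, D. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **1976**, *4*, 914–924.
11. Azar, Y.; Broder, A.Z.; Karlin, A.R.; Linial, N.; Phillips, S. Biased random walks. *Combinatorica* **1996**, *16*, 1–18.
12. Haslegrave, J.; Sauerwald, T.; Sylvester, J. Time dependent biased random walks. *arXiv* **2020**, arXiv:2006.02475.
13. Jansons, K.M.; Lythe, G.D. Stochastic Stokes drift. *Phys. Rev. Lett.* **1998**, *81*, 3136–3139.
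14. Lyons, R.; Peres, Y. *Probability on Trees and Networks*; Cambridge University Press, 2016; Chapter 2.
15. Su, L.; Vaidya, N.H. Byzantine-resilient multiagent optimization. *IEEE Trans. Autom. Control* **2021**, *66*, 2227–2233.
16. Dong, X.; Wu, Z.; Ling, Q.; Tian, Z. Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment. *arXiv* **2023**, arXiv:2307.07980.
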